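# The sample complexity of empirical Pareto fronts in stochastic convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model is often judged by several convex losses, all estimated from the same data, and the trade-off between them is chosen afterwards. This raises a question:

> *how large must the sample be before every empirically Pareto optimal point is nearly Pareto optimal for the population?*

For one objective, in dimension $d$ and with accuracy $\varepsilon$, the answer is $\tilde\Theta(\frac d\varepsilon+\frac1{\varepsilon^2})$, by results of Feldman and of Carmon, Livni and Yehudayoff. We answer the question for every number $k$ of objectives. For $k\le d$ the answer is $\frac d\varepsilon+\frac{\sqrt k}{\varepsilon^2}$. For larger $k$ it grows very slowly, and it reaches the uniform convergence rate only when $k$ is exponential in $d$.

We also determine what the best learner needs in order to solve all weighted combinations of the objectives at once. In high dimension, this is $\sqrt k/\varepsilon^2$ samples for $k\le1/\varepsilon^2$, and $\ln(ek\varepsilon^2)/\varepsilon^3$ samples beyond that. Linear objectives need only $\ln(ek)/\varepsilon^2$. Our upper and lower bounds agree up to constant factors and an additive $(\log^*\frac1\varepsilon)^2/\varepsilon^2$.

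## 1. Introduction

In stochastic convex optimization (SCO), a learner sees $n$ independent convex Lipschitz losses on the unit ball of $\mathbb R^d$ and tries to minimize their expectation up to an error $\varepsilon$. The model has three different sample complexities. The best learner needs $\Theta(1/\varepsilon^2)$ samples, just as for linear losses [15]. Uniform convergence needs $\tilde\Theta(d/\varepsilon^2)$ samples [6]. Empirical risk minimizers (ERMs) lie in between. Feldman [6] showed that they may need $\Omega(d/\varepsilon)$ samples, and Carmon, Livni and Yehudayoff [4] proved that $\tilde O(d/\varepsilon+1/\varepsilon^2)$ samples are enough for all of them. Burla and Livni [3] recently showed that a linear dependence on $d$ remains even when the ERM is unique.

All of this concerns a loss that is fixed before the data arrive. Suppose instead that each data point is scored by $k$ convex losses, such as the errors on $k$ tasks. A common practice is to compute the empirical Pareto front, inspect it, and pick a point. The chosen point is an ERM for some weighted sum of the objectives. But the weights now depend on the sample, so the theorem of [4] does not apply. We ask:

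> *what is the sample complexity of the empirical Pareto front?*

The finite-sample guarantees that we know of go through uniform convergence. This is the route of Fliege and Xu [7] and of Li, Wang and Chen [11] for sample average approximation. It is also the route of Cortes et al. [5] and of Súkeník and Lampert [17] in learning theory. In SCO it gives $\tilde O((d+\ln k)/\varepsilon^2)$. Alternatively, one can apply [4] to a net of weight vectors and get $\tilde O(d/\varepsilon+k/\varepsilon^2)$. Both bounds are about $d/\varepsilon^2$ when $k=d$. They leave open whether the advantage of ERM over uniform convergence survives when there are many objectives.

### 1.1. Our contribution

We show that it does. The sample complexity of the empirical Pareto front is
$$\frac d\varepsilon+\frac{\Gamma}{\varepsilon^2},$$
where $\Gamma=\Gamma(k,d,\varepsilon)$ is defined in (2.1) and behaves as follows.

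| Regime | Order of $\Gamma$ |
|---|---|
| $k\le\min\{d,1/\varepsilon^2\}$ | $\sqrt k$ |
| $d\le k\le e^d$ and $\varepsilon\le1/\sqrt d$ | $\sqrt{d\ln(ek/d)}$ |
| $k\ge1/\varepsilon^2$ and $d\to\infty$ | $\ln(ek\varepsilon^2)/\varepsilon$ |
| $k\ge e^d$ | $\ln k$ |

For example, $d$ objectives require $d/\varepsilon+\sqrt d/\varepsilon^2$ samples.

The two terms have different origins. The first is the price of using an arbitrary ERM, and we give a learner that avoids it. The second is necessary for every learner that handles all the weights simultaneously. It is also the cost of estimating the front as a subset of $\mathbb R^k$, and for that task the empirical front is optimal in every dimension.

In [4], the second term is the complexity of *linear* losses. This is no longer so with several objectives. For linear objectives it suffices to estimate $k$ mean vectors, which takes $O(\ln(ek)/\varepsilon^2)$ samples. Convex objectives can need $\sqrt k/\varepsilon^2$, and their dimension-free rate eventually changes from $1/\varepsilon^2$ to $1/\varepsilon^3$.

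## 2. Formal Setup and Main Results

Let $\mathcal B$ be the Euclidean unit ball of $\mathbb R^d$. As in [4], the data come from a distribution $\mathcal D$ on a finite set $Z$. For each $z\in Z$ and $i\in[k]$ there is a convex $1$-Lipschitz function $f_{z,i}:\mathbb R^d\to\mathbb R$ with $|f_{z,i}|\le1$ on $\mathcal B$. We call this a *problem*. Given a sample $S=(z_1,\dots,z_n)\sim\mathcal D^n$, let
$$F_i=\mathbb E_{z\sim\mathcal D}f_{z,i},\qquad \hat F_i=\frac1n\sum_{t=1}^nf_{z_t,i}.$$
The *Pareto gap* of $x\in\mathcal B$ is the largest amount by which all the objectives can be improved together:
$$\mathrm{gap}(x)=\max_{y\in\mathcal B}\min_{i\in[k]}\big(F_i(x)-F_i(y)\big).$$
It vanishes exactly at the weakly Pareto optimal points. For $k=1$ it is the excess risk.

Let $\Lambda$ be the set of probability vectors in $\mathbb R^k$. For $\lambda\in\Lambda$, write $f_{z,\lambda}=\sum_i\lambda_if_{z,i}$ and $F_\lambda=\sum_i\lambda_iF_i$, and set
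$$v(\lambda)=\min_{\mathcal B}F_\lambda,\qquad \mathcal E_\lambda(x)=F_\lambda(x)-v(\lambda).$$
By the minimax theorem, $\mathrm{gap}(x)=\min_\lambda\mathcal E_\lambda(x)$. The empirical versions of these quantities are denoted by $\hat F_\lambda$, $\hat v$, $\hat{\mathcal E}_\lambda$ and $\widehat{\mathrm{gap}}$.

Fix $0<\varepsilon,\delta<1$. Let $s$ be the largest positive integer such that
$$s\le k,\qquad s\le1/\varepsilon^2,\qquad s\ln(ek/s)\le d,$$
and let $s=1$ if there is none. Define
$$\Gamma=\sqrt s\,\ln\frac{ek}s,\qquad \Gamma^+=\Gamma+\Big(\log^*\frac1\varepsilon\Big)^2+\ln\frac1\delta,\tag{2.1}$$
where $\log^*$ is the iterated logarithm. Throughout, $C$ and $c$ are positive absolute constants that may change from line to line.

**Theorem 1.** *For every problem, if*
$$n\ge C\Big(\frac d\varepsilon+\frac{\Gamma^+}{\varepsilon^2}\Big),$$
*then with probability at least $1-\delta$, for all $\lambda\in\Lambda$ and $x\in\mathcal B$,*
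$$\mathcal E_\lambda(x)\le2\hat{\mathcal E}_\lambda(x)+\varepsilon\qquad\text{and}\qquad\hat{\mathcal E}_\lambda(x)\le2\mathcal E_\lambda(x)+\varepsilon.$$
*In particular, $\mathrm{gap}\le2\,\widehat{\mathrm{gap}}+\varepsilon$ and $\widehat{\mathrm{gap}}\le2\,\mathrm{gap}+\varepsilon$ on $\mathcal B$.*

So the weights may be chosen after looking at the data, and every approximate ERM for them is still good.

### 2.1. Beyond ERM

The term $d/\varepsilon$ is not needed for locating the front in $\mathbb R^k$. Let $\mathcal U$ be the set of vectors that are coordinatewise at least $(F_1(x),\dots,F_k(x))$ for some $x\in\mathcal B$. By convexity,
$$\mathcal U=\{u:\langle\lambda,u\rangle\ge v(\lambda)\text{ for all }\lambda\in\Lambda\}.$$
The $\ell_\infty$ Hausdorff distance between $\mathcal U$ and its empirical version is therefore $\sup_\lambda|v(\lambda)-\hat v(\lambda)|$.

**Theorem 2.** *Suppose that $n\ge C\,\Gamma^+/\varepsilon^2$.*

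*(a) For every problem, $\sup_\lambda|v(\lambda)-\hat v(\lambda)|\le\varepsilon$ with probability at least $1-\delta$.*

*(b) There is a randomized learner that outputs a map $\hat x:\Lambda\to\mathcal B$ such that, for every problem, $\sup_\lambda\mathcal E_\lambda(\hat x(\lambda))\le\varepsilon$ with probability at least $1-\delta$.*

The learner in (b) is not computationally efficient.

### 2.2. Lower bounds

**Theorem 3.** *Let $k,d\ge1$ and $\varepsilon\le c$.*

*(a) Suppose that $n\le c\,\Gamma/\varepsilon^2$. For every learner, there is a problem on which $\sup_\lambda\mathcal E_\lambda(\hat x(\lambda))>\varepsilon$ with probability at least $\frac14$. For every estimator $\tilde v$, there is a problem on which $\sup_\lambda|\tilde v(\lambda)-v(\lambda)|>\varepsilon$ with probability at least $\frac14$.*

*(b) Suppose that $n\le c\,(d/\varepsilon+\Gamma/\varepsilon^2)$. There is a problem on which, with probability at least $\frac1{12}$, some $x\in\mathcal B$ has $\widehat{\mathrm{gap}}(x)=0$ and $\mathrm{gap}(x)>\varepsilon$.*

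For constant $\delta$, the only difference between the upper and lower bounds is the $\log^*$ term, which we did not manage to remove. It matters only when $\Gamma<(\log^*\frac1\varepsilon)^2$.

## 3. On the proof

The starting point is the decomposition of [4]. For a fixed $\lambda$, the loss $f_{z,\lambda}$ is an affine function plus a non-negative Bregman divergence, and the mean of the divergence is at most the excess risk. A union bound over $e^H$ weight vectors costs only $H/\varepsilon$ samples for the divergences. For the affine parts it costs $H/\varepsilon^2$, and this is what we need to improve.

The idea is to use the first-order condition of [4] a second time, with the *objectives* in the role of the data. A weight vector $\lambda$ is a distribution on $[k]$. Draw $m$ objectives from it, take the affine part that belongs to their average, and then take the expectation over the draw. The result is an affine function that lies below $f_{z,\lambda}$ for every $z$. At a minimizer of $F_\lambda$, it lies only $1/\sqrt m$ below on average.

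Because the approximation is one-sided, a small mean implies a small variance. Passing from $m$ to $2m$ objectives changes the affine function by a quantity of variance about $1/\sqrt m$. For $m\le k$ there are about $\exp(m\ln(ek/m))$ possible draws. So this step costs
$$\frac1{\sqrt m}\cdot\frac{m\ln(ek/m)}{\varepsilon^2}$$
samples. The cost peaks near $m=k$, where it is $\sqrt k/\varepsilon^2$. We may stop earlier if $1/\sqrt m$ drops below $\varepsilon$, or if there are more draws than points in a net of $\mathcal B$. These are the three conditions that define $s$. The argument combines Maurey's sampling method [14] with chaining in the style of bracketing [13].

For Theorem 2(b), we replace the ball by a list of candidates that is short enough for a union bound. The list comes from running gradient descent on many random subsets of the sample.

The lower bound realizes the same calculation. The average of $m$ nearly orthogonal linear objectives pulls toward one cap of the ball with force $1/\sqrt m$. We hide a biased coin in each cap, using a variant of Feldman's function. If the coins appear in slightly less than a $1/\sqrt m$ fraction of the data, then every cap is on the front, and all the coins must be learned.

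## 4. Preliminaries

For a function $g$ of $z$, write $Pg$ for its mean under $\mathcal D$ and $\hat Pg$ for its sample mean, and let $\Delta g=Pg-\hat Pg$. We often omit the index $z$.

### 4.1. First-order optimality

**Proposition 4** ([4, Proposition 3]). *Let $(h_a)$ be a finite family of convex $1$-Lipschitz functions on $\mathbb R^d$, let $a$ be a random index, and let $x^\star$ minimize $\mathbb E h_a$ over $\mathcal B$. There are subgradients $g_a\in\partial h_a(x^\star)$, of norm at most $1$, such that $\langle\mathbb Eg_a,x-x^\star\rangle\ge0$ for all $x\in\mathcal B$.*

For each $\lambda$, fix a minimizer $x_\lambda$ of $F_\lambda$ and subgradients $g_{z,\lambda}\in\partial f_{z,\lambda}(x_\lambda)$ as in the proposition. Define
$$\ell_{z,\lambda}(x)=f_{z,\lambda}(x_\lambda)+\langle g_{z,\lambda},x-x_\lambda\rangle,\qquad D_{z,\lambda}=f_{z,\lambda}-\ell_{z,\lambda}.$$
These functions do not depend on the sample. The divergence $D_{z,\lambda}$ is $2$-Lipschitz, and on $\mathcal B$ we have
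$$|\ell_{z,\lambda}|\le3,\qquad0\le D_{z,\lambda}\le4,\qquad P\ell_\lambda(x)\ge v(\lambda).\tag{4.1}$$

### 4.2. Sparse weights

Let $\Lambda_m$ be the set of $\lambda\in\Lambda$ for which $m\lambda$ is an integer vector, and let $H(m)=\ln|\Lambda_m|$. Since $|\Lambda_m|\le\binom{k+m}m$,
$$H(m)\le2m\ln\frac{ek}m\quad(m\le k),\qquad H(m)\le2k\ln\frac{em}k\quad(m\ge k).\tag{4.2}$$
Let $\lambda^{(m)}\in\Lambda_m$ be the empirical distribution of $m$ independent draws from $\lambda$. The next claim is a known bound on the bias of a sampled optimal value (see [9]).

**Claim 5.** *For every $\lambda$, we have $v(\lambda)-1/\sqrt m\le\mathbb E\,v(\lambda^{(m)})\le v(\lambda)$. The same holds for $\hat v$.*

*Proof.* The upper bound holds because $v$ is concave. For the lower bound, apply Proposition 4 to the functions $F_i$ with $i\sim\lambda$. This gives $G_i\in\partial F_i(x_\lambda)$. Put $\xi=\sum_i(\lambda_i^{(m)}-\lambda_i)G_i$. For all $x\in\mathcal B$,
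$$F_{\lambda^{(m)}}(x)\ge F_{\lambda^{(m)}}(x_\lambda)+\langle\xi,x-x_\lambda\rangle\ge F_{\lambda^{(m)}}(x_\lambda)-\|\xi\|-\langle\xi,x_\lambda\rangle.$$
Minimize over $x$ and use $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le1/m$. The proof for $\hat v$ is identical. ∎

### 4.3. Concentration

We use two relative deviation bounds, which are proved in Appendix A.

**Lemma 6.** *For each $z$, let $u_z$ be an affine function with $|u_z|\le4$ on $\mathcal B$. Let $t\ge1$ and $0<\theta\le1$. With probability at least $1-2e^{-t}$, for all $x\in\mathcal B$,*
$$|\Delta u(x)|\le\theta\min\{P|u(x)|,\hat P|u(x)|\}+C\Big(\frac1{\sqrt n}+\frac t{\theta n}\Big).$$

A *candidate set* $X$ is either $\mathcal B$ or a fixed finite subset of $\mathcal B$. Its *size* $\kappa$ is $d$ in the first case and $\ln|X|$ in the second.

**Lemma 7.** *For each $z$, let $b_z:\mathcal B\to[0,4]$ be $2$-Lipschitz. Let $X$ be a candidate set of size $\kappa$, and let $t\ge1$. With probability at least $1-2e^{-t}$, for all $x\in X$,*
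$$|\Delta b(x)|\le C\sqrt{\frac{(\kappa+t)\,Pb(x)}n}+C\,\frac{\kappa+t}n.$$

## 5. The empirical front

This section proves Theorem 1. Replacing $\varepsilon$ by $\varepsilon/C$ multiplies $s$ by a factor between $1$ and $2C^2$, so it increases $\Gamma^+$ by at most a constant factor. It therefore suffices to prove Theorems 1 and 2 with $C\varepsilon$ in place of $\varepsilon$ in their conclusions. From now on, assume that $n\ge C_0\Gamma^+/\varepsilon^2$ for a large absolute constant $C_0$.

### 5.1. The scales

Let $M=\lfloor1/\varepsilon^2\rfloor$ if $s=k$, and let $M=s$ otherwise. Then $M\le1/\varepsilon^2$, and
$$\frac1{\sqrt M}\le2\varepsilon\qquad\text{or}\qquad d\le2\Gamma\sqrt M.\tag{5.1}$$
Indeed, if $M<\lfloor1/\varepsilon^2\rfloor$, then $M=s$ and $s+1\le\min\{k,1/\varepsilon^2\}$. The definition of $s$ then gives $d<(s+1)\ln\frac{ek}{s+1}\le2\Gamma\sqrt s$.

**Claim 8.** *There are integers $1=m_0<\dots<m_J=M$ such that, with the convention $m_{-1}=1$, we have $m_{j-1}\ge2^{j-2}$ for $0\le j\le J$, and*
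$$\sum_{j=0}^J\sqrt{\frac{H(m_j)}{\sqrt{m_{j-1}}}}\le C\sqrt\Gamma,\qquad J\le C\Big(\sqrt\Gamma+\log^*\frac1\varepsilon\Big).$$
*In particular, $H(M)\le C\,\Gamma\sqrt M$.*

*Proof.* Set $m_j=\min\{2^j,s\}$ until $s$ is reached. This takes at most $1+\log_2s\le C\sqrt\Gamma$ steps. For $m\le s$ we have $\ln(ek/m)\le\ln(ek/s)\ln(es/m)$. By (4.2), these steps therefore satisfy
$$\frac{H(m_j)}{\sqrt{m_{j-1}}}\le C\,\Gamma\,(m_j/s)^{1/4},$$
and their contribution is bounded by a geometric series.

If $M>s$, then $s=k$ and $\Gamma=\sqrt k$. In this case we continue with
$$m_j=\min\{M,\lceil k\varphi(q)\rceil\},\qquad\text{where }q=\frac{m_{j-1}}k\text{ and }\varphi(q)=\max\{2q,\exp(q^{1/4})\}.$$
By (4.2), $H(m_j)\le Ckq^{1/4}$, so $H(m_j)/\sqrt{m_{j-1}}\le C\,\Gamma q^{-1/4}$. Since $q$ at least doubles from one step to the next, we again get a geometric series. Finally, $\varphi(\varphi(q))\ge e^q$ for all large $q$, so this stage has at most $C(1+\log^*\frac1\varepsilon)$ steps. ∎

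### 5.2. The affine part

Given $\lambda\in\Lambda$ and $x\in\mathcal B$, define the following functions of $z$, where the expectation is over the sparse weights:
$$L_j=\mathbb E\,\ell_{z,\lambda^{(m_j)}}(x),\qquad R_j=\mathbb E\,D_{z,\lambda^{(m_j)}}(x).$$
The loss is linear in the weights. Together with (4.1) and Claim 5, this gives
$$f_{z,\lambda}(x)=L_j+R_j,\qquad R_j\ge0,\qquad PL_j\ge v(\lambda)-\frac1{\sqrt{m_j}},\qquad PR_j\le\mathcal E_\lambda(x)+\frac1{\sqrt{m_j}}.\tag{5.2}$$

**Claim 9.** *With probability at least $1-\delta/2$, for all $\lambda\in\Lambda$ and $x\in\mathcal B$,*
$$|\Delta L_J|\le\tfrac14\mathcal E_\lambda(x)+C\varepsilon\qquad\text{and}\qquad\hat F_\lambda(x)\ge v(\lambda)-\frac1{\sqrt M}-C\varepsilon.$$

*Proof.* For $0\le j\le J$, set
$$t_j=H(m_j)+j+\ln\frac8\delta,\qquad a_j=\sqrt{\frac{t_j}{n\sqrt{m_{j-1}}}},\qquad\theta_j=a_j\sqrt{m_{j-1}}.$$
Note that $t_j/(\theta_jn)=a_j$. By Claim 8, the choice of $C_0$, and $\sqrt M\le1/\varepsilon$,
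$$\sum_ja_j\le\frac\varepsilon8,\qquad\sum_j\theta_j\le\frac18,\qquad\frac{J+1}{\sqrt n}\le\varepsilon.\tag{5.3}$$

We define an affine function $u_{j,\mu}$ for each $j$ and each $\mu\in\Lambda_{m_j}$. Let $u_{0,\mu}=\ell_\mu$. For $j\ge1$, view $\mu$ as a multiset of $m_j$ indices. Draw $m_{j-1}$ of them without replacement, and let $\nu$ be their empirical distribution. Put
$$u_{j,\mu}=\ell_\mu-\mathbb E_\nu\ell_\nu=\mathbb E_\nu D_\nu-D_\mu.$$
The two expressions agree because $\mathbb E\nu=\mu$. The first shows that $u_{j,\mu}$ is affine. The second shows that on $\mathcal B$,
$$|u_{j,\mu}|\le\min\{4,\ D_\mu+\mathbb E_\nu D_\nu\}.$$
Apply Lemma 6 to each $u_{j,\mu}$, with parameters $t_j$ and $\theta_j$. The total failure probability is at most $\sum_j2e^{-j}\delta/8\le\delta/2$. Assume that there is no failure.

Fix $\lambda$ and $x$. If $\mu$ is distributed as $\lambda^{(m_j)}$, then $\nu$ is distributed as $\lambda^{(m_{j-1})}$. Hence, for $j\ge1$,
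$$\mathbb E_\mu u_{j,\mu}(x)=L_j-L_{j-1},\qquad\mathbb E_\mu|u_{j,\mu}(x)|\le R_j+R_{j-1}.$$
For $j=0$ we have $\mathbb E_\mu u_{0,\mu}(x)=L_0$ and $\theta_0|u_{0,\mu}(x)|\le3a_0$. Now average the bounds of Lemma 6 over $\mu$, sum over $j$, and use (5.3). For $\rho=\max_j|\Delta L_j|$, this gives
$$\rho\le C\varepsilon+\sum_{j=1}^J\theta_j\min\big\{P(R_j+R_{j-1}),\ \hat P(R_j+R_{j-1})\big\}.\tag{5.4}$$
By (5.2), $\theta_jP(R_j+R_{j-1})\le2\theta_j\mathcal E_\lambda(x)+2a_j$. The first assertion follows from (5.3).

For the second assertion, we may assume that $\hat F_\lambda(x)\le v(\lambda)$. Then, by (5.2),
$$\hat PR_j=\hat F_\lambda(x)-\hat PL_j\le v(\lambda)-PL_j+\rho\le\frac1{\sqrt{m_j}}+\rho.$$
Now (5.4) gives $\rho\le C\varepsilon+\rho/4$, so $\rho\le C\varepsilon$. Since $R_J\ge0$, we conclude that $\hat F_\lambda(x)\ge\hat PL_J\ge v(\lambda)-1/\sqrt M-\rho$. ∎

### 5.3. Putting it together

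**Claim 10.** *Let $X$ be a candidate set of size $\kappa$. With probability at least $1-\delta$, the conclusions of Claim 9 hold and, for all $\lambda\in\Lambda$ and $x\in X$,*
$$|\hat F_\lambda(x)-F_\lambda(x)|\le\tfrac12\mathcal E_\lambda(x)+C\Big(\varepsilon+\frac\kappa n+\sqrt{\frac\kappa{n\sqrt M}}\Big).$$

*Proof.* Apply Lemma 7 to $D_\mu$ for every $\mu\in\Lambda_M$, with $t=H(M)+\ln(4/\delta)$. The total failure probability is at most $\delta/2$. Average over $\mu=\lambda^{(M)}$. By Jensen's inequality and (5.2),
$$|\Delta R_J|\le C\sqrt{\frac{\kappa+t}n\Big(\mathcal E_\lambda(x)+\frac1{\sqrt M}\Big)}+C\,\frac{\kappa+t}n\le\tfrac14\mathcal E_\lambda(x)+C\sqrt{\frac{\kappa+t}{n\sqrt M}}+C\,\frac{\kappa+t}n.$$
By Claim 8, $t\le C\,\Gamma^+\sqrt M$, so the terms that involve $t$ contribute at most $C\varepsilon$. It remains to add the bound on $|\Delta L_J|$ from Claim 9. ∎

To prove Theorem 1, take $X=\mathcal B$. By (5.1), $d/\sqrt M\le2(\varepsilon d+\Gamma)$. As $n\ge d/\varepsilon$, Claim 10 gives
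$$v(\lambda)+\tfrac12\mathcal E_\lambda(x)-C\varepsilon\le\hat F_\lambda(x)\le v(\lambda)+\tfrac32\mathcal E_\lambda(x)+C\varepsilon\tag{5.5}$$
for all $\lambda$ and $x$. Minimizing over $x$ shows that $|\hat v(\lambda)-v(\lambda)|\le C\varepsilon$. Subtracting $\hat v(\lambda)$ from (5.5) proves the two inequalities of the theorem. Minimizing them over $\lambda$ gives the statement about the gaps. ∎

## 6. Beyond ERM

This section proves Theorem 2.

### 6.1. A short list

Consider a single objective. A learner that must succeed with probability $1-e^{-h}$ has, in general, an error of order $\sqrt{h/n}$. If it may output a list of $e^{O(h)}$ points, then the cost of the confidence drops to $h/n$. The proof uses Marton's device of conditioning on the bad event [12].

**Lemma 11.** *Let $k=1$ and $h\ge1$. There is a randomized procedure that uses $n$ samples and outputs at most $e^{15h}$ points of $\mathcal B$. With probability at least $1-2e^{-h}$, one of these points has excess risk at most $\eta=4/\sqrt n+8h/n$.*

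*Proof.* Write $f_z$ for the loss, $x^\star$ for a population minimizer, and $\mathcal E$ for the excess risk. Given $S$ and $\sigma\in\{0,1\}^n$, run projected subgradient descent on the losses $\sigma_tf_{z_t}$, starting at $x_1=0$ with step size $1/\sqrt n$. Let $\bar x(S,\sigma)$ be the average of $x_1,\dots,x_n$. The standard regret bound [19] is
$$\sum_t\sigma_t\big(f_{z_t}(x_t)-f_{z_t}(x^\star)\big)\le\sqrt n.\tag{6.1}$$

Call $(S,\sigma)$ *good* if $\mathcal E(\bar x(S,\sigma))\le\eta$. Let $\pi=e^{-12h}/4$, and let $\mathcal A$ be the set of samples for which the fraction of good $\sigma$ is less than $\pi$. The procedure outputs $\bar x(S,\sigma)$ for $\lceil h/\pi\rceil\le e^{15h}$ independent uniform choices of $\sigma$. If $S\notin\mathcal A$, it fails with probability at most $e^{-h}$. So it suffices to prove that $\Pr[\mathcal A]\le e^{-h}$.

Suppose otherwise, and let $Q$ be the law of $S$ conditioned on $\mathcal A$. Then $\mathrm{KL}(Q\|\mathcal D^n)\le h$. Let $r_t$ be the density, with respect to $\mathcal D$, of the law of $z_t$ under $Q$ given $z_1,\dots,z_{t-1}$. The chain rule, and the fact that KL dominates the squared Hellinger distance, give
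$$\sum_t\mathbb E_Q\,P(\sqrt{r_t}-1)^2\le h.\tag{6.2}$$

Draw $S\sim Q$. Given $S$, set $\sigma_t=1$ independently with probability $p_t=\min\{1,1/(2r_t(z_t))\}$. Given the past, the probability that $z_t=z$ and $\sigma_t=1$ is $\mathcal D(z)\min\{r_t(z),\frac12\}$. The $t$-th term of (6.1) thus has conditional mean at least
$$\tfrac12\mathcal E(x_t)-2P(\tfrac12-r_t)_+.$$
For all $r\ge0$ we have $(\frac12-r)_+\le(\sqrt r-1)^2$. So (6.1), (6.2) and convexity give $\mathbb E\,\mathcal E(\bar x)\le\eta/2$. Under this joint law, therefore, $(S,\sigma)$ is good with probability at least $\frac12$.

Compare this with the law in which $S\sim Q$ and $\sigma$ is uniform and independent of $S$. There, $(S,\sigma)$ is good with probability less than $\pi$. By data processing, the KL divergence of the first law from the second exceeds $\frac12\ln\frac1\pi-\ln2=6h$. On the other hand, it is at most
$$\sum_t\mathbb E_Q(2p_t-1)^2=\sum_t\mathbb E_Q\,P\Big[r_t\big(\min\{2,1/r_t\}-1\big)^2\Big]\le6h.$$
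The last step uses (6.2) and the inequality $r(\min\{2,1/r\}-1)^2\le(1+\sqrt2)^2(\sqrt r-1)^2$. This is a contradiction. ∎

### 6.2. Putting it together

If $d\le2\Gamma\sqrt M$, then $d/\varepsilon\le2\Gamma/\varepsilon^2$. Both parts of Theorem 2 then follow from (5.5), with ERM as the learner. By (5.1), we may therefore assume that $1/\sqrt M\le2\varepsilon$. In this case, Claim 10 gives (5.5) on any candidate set of size $\kappa\le C\varepsilon n$. Claim 8 also gives
$$h:=H(M)+\ln(4/\delta)\le C\varepsilon n.$$

*Part (a).* Claim 9 gives $\hat v\ge v-C\varepsilon$. For the other direction, use the candidate set $\{x_\mu:\mu\in\Lambda_M\}$. By (5.5), $\hat v(\mu)\le v(\mu)+C\varepsilon$ for all $\mu\in\Lambda_M$. By Claim 5, for every $\lambda$,
$$\hat v(\lambda)\le\mathbb E\,\hat v(\lambda^{(M)})+\frac1{\sqrt M}\le\mathbb E\,v(\lambda^{(M)})+C\varepsilon\le v(\lambda)+C\varepsilon.$$

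*Part (b).* Split the sample into two halves. On the first half, apply Lemma 11 to $f_{z,\mu}$ for every $\mu\in\Lambda_M$, and let $X$ be the union of the lists. Then $\ln|X|\le16h$. With probability at least $1-\delta/2$, the set $X$ contains a $C\varepsilon$-minimizer of $F_\mu$ for every $\mu\in\Lambda_M$.

Let $y_\mu$ minimize, over $X$, the empirical risk $\hat F_\mu$ of the second half. Condition on $X$ and apply Claim 10 with $\delta/2$ in place of $\delta$. By (5.5), $\mathcal E_\mu(y_\mu)\le C\varepsilon$ for all $\mu\in\Lambda_M$.

We extend this to all weights by averaging, as in bagging [2, 16]. Let $i_1,\dots,i_M$ be the draws that define $\lambda^{(M)}$, let $Y=y_{\lambda^{(M)}}$, and output $\hat x(\lambda)=\mathbb EY$. Put $\bar y_i=\mathbb E[Y\mid i_1=i]$.

The vectors $\mathbb E[Y\mid i_t]-\mathbb EY$ are the projections of $Y-\mathbb EY$ onto $M$ mutually orthogonal subspaces of $L^2$. By Bessel's inequality and symmetry, $\sum_i\lambda_i\|\bar y_i-\mathbb EY\|^2\le1/M$. Using the Lipschitz property, convexity and symmetry in turn,
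$$F_\lambda(\mathbb EY)-\frac1{\sqrt M}\le\sum_i\lambda_iF_i(\bar y_i)\le\mathbb E\,F_{i_1}(Y)=\mathbb E\,F_{\lambda^{(M)}}(Y).$$
The right-hand side is at most $\mathbb E\,v(\lambda^{(M)})+C\varepsilon\le v(\lambda)+C\varepsilon$. ∎

## 7. Lower bounds

This section proves Theorem 3. It is convenient to work on the cylinder
$$K=\{(w,\tau)\in\mathbb R^{d-1}\times\mathbb R:\ \|w\|\le1,\ 0\le\tau\le1\}\subset2\mathcal B,$$
with convex $3$-Lipschitz losses on $\mathbb R^d$ that vanish at the origin. Such a loss $f$ gives an admissible loss on $\mathcal B$, namely
$$x\mapsto\tfrac1{12}\big(f(2x)+3\,\mathrm{dist}(2x,K)\big).$$
Projecting $2x$ onto $K$ does not increase any of these losses. So it suffices to prove the lower bounds on $K$, with accuracy $\varepsilon'=12\varepsilon$.

### 7.1. Hiding coins on the front

**Claim 12.** *There are $N\ge1$ and $p\in[48\varepsilon',1]$ with $p\ln(2N)\ge c\,\Gamma$, weights $\lambda_1,\dots,\lambda_N\in\Lambda$, points $w_1,\dots,w_N$ of norm at most $1$, and losses as above indexed by $Z=\{0\}\cup\{\pm1\}^N\subset\mathbb R^N$, with the following properties.*

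*(i) For every distribution on $Z$ with $q=\Pr[z\ne0]\le4p$, every $l\in[N]$ and every $(w,\tau)\in K$,*
$$F_{\lambda_l}(w,\tau)\ge F_{\lambda_l}(w_l,\tau)=\beta_l+\frac\tau8\,\mathbb Ez_l,$$
*where $\beta_l$ depends on the distribution only through $q$.*

*(ii) If all coordinates of $z$ have the same mean $\bar z$, then $F_i(w_l,1)-F_i(w_l,0)=\bar z/8$ for all $i$ and $l$.*

*Proof.* Let $c_1$ be a small absolute constant. If $s<1/c_1$, then $\Gamma\le C\ln(2k)$. In this case take $N=k$, $p=1$, $w_l=0$ and $f_{z,i}(w,\tau)=z_i\tau/8$, and let $\lambda_l$ be the $l$-th vertex of $\Lambda$. All the requirements are immediate.

Otherwise, let $m=\lfloor c_1s\rfloor$ and $p=1/(5\sqrt m)$. Since $s\le1/\varepsilon^2$, we have $p\ge48\varepsilon'$. By [8, Lemma 10.12], there are $N\ge(k/4m)^{m/2}$ subsets $A_l\subset[k]$ of size $m$ whose pairwise intersections have size at most $m/2$. Thus $\ln N\ge\frac m2\ln(ek/s)$, and $p\ln(2N)\ge c\,\Gamma$. Let $\lambda_l$ be uniform on $A_l$.

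Consider the subset of $\mathbb R^k$ formed by the origin, the standard basis, and the vectors $\mathbf 1_{A_l}/\sqrt m$. By the Johnson–Lindenstrauss lemma [10], there is a linear map $T$ that multiplies each distance in this set by a factor in $[0.9,1]$, and whose target dimension is at most
$$C\ln(N+k+1)\le Cm\ln\frac{ek}m\le Cc_1\ln\frac e{c_1}\cdot s\ln\frac{ek}s\le d-1.$$
The last step holds for small $c_1$, because $2\le s\ln(ek/s)\le d$.

Let $g_i$ be the image of the $i$-th basis vector, so that $\|g_i\|\le1$. Write
$$T\lambda_l=\frac1m\sum_{i\in A_l}g_i=\gamma_lw_l,\qquad\|w_l\|=1,\qquad\gamma_l\ge\frac{0.9}{\sqrt m}>4p.$$
The vectors $\sqrt m\,T\lambda_l$ have norms in $[0.9,1]$ and pairwise distances at least $0.9$. Hence $\|w_l-w_{l'}\|^2\ge0.81-0.01$, and $\langle w_l,w_{l'}\rangle\le\frac34$ for $l\ne l'$.

Define $f_{z,i}(w,\tau)=h_z(w,\tau)-\langle g_i,w\rangle$, where $h_0=0$ and, for $z\ne0$,
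$$h_z(w,\tau)=\max\Big\{0,\ \max_l\Big(\langle w_l,w\rangle-\frac34+\frac{z_l\tau}8\Big)\Big\}.$$
At $w=w_l$, the $l$-th term is at least $\frac18$ and all the others are at most $\frac18$. So $h_z(w_l,\tau)=\frac14+z_l\tau/8$ for $z\neq0$, which gives (ii). Moreover,
$$F_{\lambda_l}(w,\tau)\ge(q-\gamma_l)\langle w_l,w\rangle-\frac{3q}4+\frac\tau8\,\mathbb Ez_l,$$
with equality at $w=w_l$. As $q<\gamma_l$, the right-hand side is smallest at $w=w_l$. This gives (i), with $\beta_l=q/4-\gamma_l$. ∎

### 7.2. Putting it together

Let $\alpha=24\varepsilon'/p\le\frac12$. Define $\mathcal D_0$ as follows. With probability $1-p$ we set $z=0$. Otherwise, the coordinates of $z$ are independent signs of mean $\alpha$. For $l\in[N]$, define $\mathcal D_l$ in the same way, except that the $l$-th sign has mean $-\alpha$.

The KL divergence between signs of means $\alpha$ and $-\alpha$ is $\alpha\ln\frac{1+\alpha}{1-\alpha}\le3\alpha^2$. If $n\le c\,\Gamma/\varepsilon^2$ for a small enough $c$, then
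$$12np\alpha^2\le\ln(2N).\tag{7.1}$$

*Part (a).* In Claim 12(i), the slope in $\tau$ is $-3\varepsilon'$ under $\mathcal D_l$, and it is $3\varepsilon'$ under each of the other distributions. So an $\varepsilon'$-minimizer of $F_{\lambda_l}$ has $\tau\ge\frac23$ in the first case and $\tau\le\frac13$ in the second. Likewise, $v(\lambda_l)$ is $\beta_l-3\varepsilon'$ in the first case and $\beta_l$ in the second.

Fix a learner or an estimator, and let $E_l$ be the event that its output is $\varepsilon'$-accurate for $\mathcal D_l$. By the above, $E_0,\dots,E_N$ are disjoint. Suppose that each $E_l$ has probability at least $\frac34$ under $\mathcal D_l^n$. Then some $E_l$ with $l\ge1$ has probability at most $\frac1{4N}$ under $\mathcal D_0^n$. By data processing,
$$3np\alpha^2\ge\mathrm{KL}(\mathcal D_l^n\|\mathcal D_0^n)\ge\tfrac34\ln(3N)-\tfrac14\ln4\ge\tfrac12\ln(2N).$$
This contradicts (7.1).

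*Part (b).* It suffices to treat the two terms separately. Feldman [6, Theorem 3.10] gives a single-objective problem on which, for $n\le cd/\varepsilon$, some ERM has excess risk at least $2\varepsilon$ with probability at least $\frac12$. Taking $k$ copies of this objective handles the first term.

For the second term, use $\mathcal D_0$ and assume (7.1). With probability at least $\frac34$, at most $4pn$ of the data points are non-zero. Condition on their positions. The $N$ sample means $\hat Pz_l$ are then independent.

The Bretagnolle–Huber inequality [18, Chapter 2] says that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Apply it to the test that distinguishes mean $\alpha$ from mean $-\alpha$ by the sign of the sum. By symmetry and (7.1),
$$\Pr[\hat Pz_l\le0]\ge\tfrac14e^{-12np\alpha^2}\ge\frac1{8N}.$$
So, with overall probability at least $\frac34(1-e^{-1/8})\ge\frac1{12}$, Claim 12(i) applies to the empirical distribution and some $l$ has $\hat Pz_l\le0$. The point $(w_l,1)$ then minimizes $\hat F_{\lambda_l}$, so its empirical gap is zero. By Claim 12(ii), its true gap is at least $3\varepsilon'$. ∎

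## Appendix A. The concentration lemmas

*Proof of Lemma 6.* We use the following consequence of Bousquet's inequality [1]. For a class of $[0,1]$-valued functions with variances at most $r$, the supremum $W=\sup_g|\Delta g|$ satisfies
$$W\le2\,\mathbb EW+\sqrt{\frac{2rt}n}+\frac{4t}{3n}$$
with probability at least $1-e^{-t}$.

Let $\mathcal G$ consist of the positive and negative parts of the functions $z\mapsto u_z(x)/4$, for $x\in\mathcal B$. The slopes and intercepts of the $u_z$ have norm at most $4$. So symmetrization and contraction give $\mathbb E\sup_{\mathcal G}|\Delta g|\le C/\sqrt n$.

Put $\eta=\theta/12$ and $r_j=2^jt/(\eta^2n)$ for $j\ge0$. Apply the inequality to $\{g\in\mathcal G:Pg\le r_j\}$, with $2^jt$ in place of $t$. On this class it gives $|\Delta g|\le C/\sqrt n+3\eta r_j$. The total failure probability is $\sum_je^{-2^jt}\le2e^{-t}$.

For a given $g$, the smallest $j$ with $Pg\le r_j$ satisfies $r_j\le r_0+2Pg$. Therefore,
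$$|\Delta g|\le\frac\theta2Pg+C\Big(\frac1{\sqrt n}+\frac t{\theta n}\Big).$$
Since $Pg\le\hat Pg+|\Delta g|$, the same bound holds with $\theta\hat Pg$ in place of $\frac\theta2Pg$, after doubling $C$. Adding the bounds for the positive and negative parts completes the proof. ∎

*Proof of Lemma 7.* By Bernstein's inequality, if $|g|\le a$, then with probability at least $1-2e^{-t}$,
$$|\Delta g|\le\sqrt{\frac{2at\,P|g|}n}+\frac{2at}n.$$
For finite $X$, the lemma follows by a union bound.

Now let $X=\mathcal B$. For each $j\ge0$, cover $\mathcal B$ by at most $(3\cdot2^j)^d$ closed subsets of diameter at most $2^{1-j}$. In each subset, choose a point that minimizes $Pb$. Let $\pi_j(x)$ be the point chosen in a subset that contains $x$. Then $\|\pi_j(x)-x\|\le2^{1-j}$ and $Pb(\pi_j(x))\le Pb(x)$.

Write $b(x)=\sum_{j\ge0}g_j$, where $g_0=b(\pi_0(x))$ and $g_j=b(\pi_j(x))-b(\pi_{j-1}(x))$ for $j\ge1$. Since $b$ is non-negative and $2$-Lipschitz,
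$$|g_j|\le12\cdot2^{-j},\qquad P|g_j|\le2Pb(x).$$
As $x$ varies, there are at most $(3\cdot2^j)^{2d}$ possibilities for $g_j$. Apply Bernstein's inequality to each of them, with
$$t_j=t+j+1+2d\ln(3\cdot2^j)\le C(j+1)(d+t).$$
The total failure probability is at most $2e^{-t}$. If there is no failure, then for all $x$,
$$|\Delta b(x)|\le C\sum_{j\ge0}\Big(\sqrt{\frac{2^{-j}t_j\,Pb(x)}n}+\frac{2^{-j}t_j}n\Big)\le C\sqrt{\frac{(d+t)\,Pb(x)}n}+C\,\frac{d+t}n.$$
This is the claimed bound with $\kappa=d$. ∎
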